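# Stalling and exponential slowdown of an SQP method without a penalty function or a filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search SQP method of Liu and Yuan replaces the penalty function by an upper bound on the constraint violation, which is tightened during the run. We ask whether this bound can shrink to zero before a stationary point is reached. With backtracking, it can. We give a strictly convex quadratic objective and one regular quadratic constraint for which the method converges to a feasible non-stationary point from an open set of starting points. The example uses the published parameters, a large multiple of the identity as the first matrix, and exact positive definite Hessians afterwards. Under standard boundedness assumptions, such a failure requires $\xi_2\le\kappa\min\{1,\beta^{-2}-1\}$, where $\xi_2$ is a parameter of the line search, $\beta$ is the backtracking factor and $\kappa$ measures the curvature of the constraints. This threshold is sharp. Failure at a regular point is impossible if the matrices converge and $\beta\ge1/2$. Yet even with identity matrices after the first iteration, $\exp(c\epsilon^{-2})$ iterations can be needed on problems with uniformly bounded second derivatives. If the bound is tightened only when the objective increases, then $O(\epsilon^{-2})$ iterations suffice for all parameter values, provided the normal steps remove a fixed fraction of the linearized violation.

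**Key words:** sequential quadratic programming, funnel, backtracking, failure of convergence, worst-case complexity.

## 1. Introduction

We are concerned with the equality constrained problem

$$\min\ f(x) \tag{1.1}$$
$$\text{s.t. }\ h(x)=0, \tag{1.2}$$

in which $f:\Re^n\to\Re$ and $h:\Re^n\to\Re^m$ have continuous second derivatives. A line search sequential quadratic programming (SQP) method obtains a direction $d^k$ from a quadratic model at $x^k$ and moves to $x^{k+1}=x^k+\alpha_kd^k$. Classically, the step-size $\alpha_k$ is judged by a penalty function.

The filter of Fletcher and Leyffer [6, 7] dispenses with the penalty parameter. Gould and Toint [9] (see also [8]) went further and kept only an upper bound on the constraint violation, called a funnel. Later funnel methods include those of Curtis, Robinson and Samadi [5] and Kiessling, Leyffer and Vanaret [10]. The method of Liu and Yuan [12] is a particularly simple member of this family. It searches along one direction, has neither a switching condition nor a restoration phase, and resets the funnel whenever the violation starts to decrease sufficiently.

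This reset can occur far from any solution, and a narrow funnel permits only short steps. It is therefore natural to ask whether the funnel can close before the iterates arrive. The question is not addressed in [12]. The proof of Lemma 3.4 there supposes, without justification, that the funnel is wider than a fixed multiple of $\|d^k\|^2$, and the global convergence theorem rests on that lemma.

The answer depends on how the step-size is found. The algorithm in [12] asks for an acceptable step that is as large as possible, and its implementation backtracks with the factor $\beta=0.6$. If the largest acceptable step is computed exactly, we prove that the conclusion of the convergence theorem is true, even without its restrictions on the parameters (Corollary 3.6). With backtracking it is false, already for quadratic data, with exact Hessians after the first iteration, and for an open set of starting points (Theorem 4.1). Under the assumptions of Section 2, failure requires an explicit inequality between the parameters and the curvature of the constraints (Theorem 3.5), whose constant cannot be improved (Theorem 4.2).

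For $\beta\ge1/2$, convergent matrices rule out failure at a regular point (Theorem 3.7). They do not rule out exponentially long runs: when $-x_1$ is minimized on the curve $x_2=\cos x_1$, the first $k$ iterations may travel only a distance $O(\log k)$ (Theorem 4.3). A change in one line of the algorithm removes both defects (Theorem 5.1).

Failures of other methods are known. Chamberlain [3] found cycles caused by changing penalty weights. The examples of Wächter and Biegler [13] and of Byrd, Marazzi and Nocedal [2] involve bounds or singular Jacobians. Closest in spirit is Leyffer's example [11] for complementarity constraints, in which a step bound tied to the infeasibility vanishes too early. Our examples have one equality constraint, whose gradient never vanishes. As to complexity, a bound of order $\epsilon^{-2}$ is known for regular problems when SQP uses a penalty function [4], and summability estimates akin to Lemma 3.1 appear in [1] for a method with a switching condition. Our modification follows the principle of [7, 9] that steps which improve the objective should not tighten the acceptance rule. What is new here is the failure, its threshold and the exponential lower bound.

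We do not decide the case of equality in the threshold, nor the behavior with the damped BFGS matrices used in the experiments of [12]. The constants in our examples are not optimized, and we report no computations.

Section 2 recalls the algorithm and describes its short steps. Section 3 contains the convergence theory, Section 4 the examples, and Section 5 the modified method.

Our notation follows [12]. Norms are Euclidean, $g=\nabla f$, $A=[\nabla h_1\ \dots\ \nabla h_m]$, $v=\|h\|$ and $L(x,\lambda)=f(x)+\lambda^Th(x)$. An index $k$ indicates evaluation at $x^k$. The vector with components $u^T\nabla^2h_j(x)u$ is written $\nabla^2h(x)[u,u]$, and $\chi(x)=\min_\lambda\|g(x)+A(x)\lambda\|$. Thus $x$ is a Karush-Kuhn-Tucker (KKT) point if and only if $\chi(x)=v(x)=0$. We call $x$ *regular* if $A(x)$ has full column rank; $\chi$ is continuous near such a point.

## 2. The algorithm

**2.1. The QP subproblem.** The direction $d^k$ solves

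$$\min\ (g^k)^Td+\tfrac12d^TB_kd\quad\text{s.t. }\ A_k^Td=A_k^Td_p^k, \tag{2.1}$$

where $B_k$ is symmetric. For fixed $\kappa_1,\kappa_2>0$, the normal step $d_p^k$ satisfies

$$\|d_p^k\|\le\kappa_1\|A_kh^k\|,\qquad v^k\,(v^k-\|h^k+A_k^Td_p^k\|)\ge\kappa_2\|A_kh^k\|^2. \tag{2.2}$$

Let $\lambda^k$ be a multiplier of (2.1), so that $g^k+B_kd^k+A_k\lambda^k=0$. We put

$$\delta_k=\|d^k\|,\qquad \phi_k=\|h^k+A_k^Td^k\|-v^k,\qquad \Delta_k=v^k-v^{k+1}.$$

**2.2. The line search and the funnel.** Let $\sigma\in(0,1/2)$, $\beta\in(0,1)$ and $\xi_1,\xi_2>0$. Given the funnel width $\tau_k$, a step-size $\alpha\in(0,1]$ is *acceptable* if it satisfies both

$$f(x^k+\alpha d^k)-f^k\le\min\{\sigma\alpha(g^k)^Td^k,\,-\xi_1v(x^k+\alpha d^k)\}, \tag{2.3}$$
$$v(x^k+\alpha d^k)\le\tau_k, \tag{2.4}$$

or if it satisfies

$$v(x^k+\alpha d^k)-v^k\le\min\{\sigma\alpha\phi_k,\,-\xi_2\alpha^2\delta_k^2\}. \tag{2.5}$$

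**Algorithm 2.1** *(Algorithm 2.2 of [12], with backtracking)*

**Given** $x^0$, set $V_0=\tau_0=+\infty$. **For** $k=0,1,\dots$:

**Solve** (2.1), let $\alpha_k$ be the largest acceptable number in $\{1,\beta,\beta^2,\dots\}$, and set $x^{k+1}=x^k+\alpha_kd^k$.

**Call** the iteration *h-type* if $\alpha_k$ satisfies (2.5), and *f-type* otherwise.

**If** it is f-type, keep $V_{k+1}=V_k$ and $\tau_{k+1}=\tau_k$.

**If** it is h-type, set $V_{k+1}=V_k$ when iteration $k-1$ was also h-type, and $V_{k+1}=v^k$ otherwise. Then set

$$\tau_{k+1}=\max\{\tfrac12(1+v^{k+1}/v^k),\,0.95\}\,V_{k+1}. \tag{2.6}$$

Here $V_k$ is the quantity $v^k_{\max}$ of [12], with $+\infty$ standing for the absence of a bound. The *published parameters* are $\beta=0.6$, $\sigma=0.01$, $\xi_1=10^{-10}$ and $\xi_2=10^{-4}$. A *block* is a maximal sequence of consecutive h-type iterations.

Apart from acceptability, Sections 2, 3 and 5 use only one property of $\alpha_k$:

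$$\text{no number }\alpha_k\beta^{-j}\le1\text{ with }j=1,2,\dots\text{ is acceptable.} \tag{2.7}$$

The largest acceptable number in $(0,1]$ has this property for every $\beta$.

We consider infinite runs with $d^k\ne0$, under the following assumption.

**Assumption 2.2** *There are constants $M,\gamma>0$ and $\eta\in(0,1]$ such that:*

*(A) $f$, $h$ and their first and second derivatives are bounded in norm by $M$ on a convex set containing all the points $x^k$ and $x^k+d^k$;*

*(B) $\|B_k\|\le M$, and $u^TB_ku\ge\gamma\|u\|^2$ whenever $A_k^Tu=0$;*

*(C) $\|d_p^k\|\le Mv^k$ and $\phi_k\le-\eta v^k$.*

The method in [12] stops when $\max\{\|\nabla_xL(x^k,\lambda^k)\|,v^k\}\le\epsilon$, or when $v^k>0$ and $\|A_kh^k\|\le\epsilon\min\{v^k,1\}$. Suppose a bounded run satisfies (B) and never stops. Then $\|A_kh^k\|$ is at least a fixed multiple of $v^k$, so (2.2) gives (C). The directions are bounded, by the first inequality in the proof of Lemma 2.3, so (A) holds as well. Thus Assumption 2.2 covers the setting of [12].

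The letters $c$ and $C$ denote positive constants, not always the same. Unless stated otherwise, they depend only on $M,\gamma,\eta$ and the parameters of the algorithm.

**2.3. Well-definedness and short steps.**

**Lemma 2.3** *Under Assumption 2.2, $\|\nabla_xL(x^k,\lambda^k)\|\le M\delta_k$ and*

$$c(\chi_k+v^k)\le\delta_k\le C(\chi_k+v^k),\qquad (g^k)^Td^k\le-c\delta_k^2+Cv^k. \tag{2.8}$$

*For $\alpha\in(0,1]$ we have*

$$f(x^k+\alpha d^k)\le f^k+\alpha(g^k)^Td^k+M\alpha^2\delta_k^2, \tag{2.9}$$
$$(1-2\alpha)v^k-M\alpha^2\delta_k^2\le v(x^k+\alpha d^k)\le v^k+\alpha\phi_k+M\alpha^2\delta_k^2. \tag{2.10}$$

*Moreover, there is a constant $c_0\in(0,1)$ such that*

$$\alpha\delta_k^2\le c_0v^k\ \Longrightarrow\ (2.5), \tag{2.11}$$
$$\alpha\le c_0\ \text{ and }\ v^k\le c_0\alpha\delta_k^2\ \Longrightarrow\ (2.3). \tag{2.12}$$

*Proof.* The vector $e=d^k-d_p^k$ satisfies $A_k^Te=0$, hence $e^T(g^k+B_kd^k)=0$. By (B),
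$$\gamma\|e\|\le\chi_k+M\|d_p^k\|.$$
This gives the upper bound on $\delta_k$; in particular $\delta_k\le C$. The lower bound follows from $\chi_k\le\|g^k+A_k\lambda^k\|=\|B_kd^k\|\le M\delta_k$ and $\eta v^k\le\|A_k^Td^k\|\le M\delta_k$. Next,
$$(g^k)^Td^k=(g^k)^Td_p^k-e^TB_kd_p^k-e^TB_ke\le Cv^k-\gamma\|e\|^2,$$
and $\|e\|^2\ge\delta_k^2/2-\|d_p^k\|^2$ completes (2.8). Taylor's theorem, convexity of the norm and $\|A_k^Td^k\|\le2v^k$ give (2.9) and (2.10).

For small $c_0$, (2.11) follows from (2.10) and (C). Under the hypothesis of (2.12) we have $v^k\le c_0^2\delta_k^2$, so $(g^k)^Td^k\le-c\delta_k^2$. Then (2.9) gives $f(x^k+\alpha d^k)-f^k\le\sigma\alpha(g^k)^Td^k$, while (2.10) gives
$$\xi_1v(x^k+\alpha d^k)\le\xi_1(1+M)c_0\alpha\delta_k^2\le-\sigma\alpha(g^k)^Td^k. \qquad\square$$

An h-type iteration has $v^k>0$, so $\tau_k$ is always positive. All small step-sizes are therefore acceptable: by (2.11) if $v^k>0$, and by (2.10) and (2.12) if $v^k=0$. Hence the algorithm is well defined.

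**Lemma 2.4** *For all $k$,*
$$\max\{v^k,v^{k+1}\}\le\tau_k,\qquad 0.95V_k\le\tau_k\le V_k,\qquad v^k\le V_{k+1}\le V_k.$$
*If iteration $k$ is h-type, then*

$$V_{k+1}-v^k\le2(\tau_k-v^k), \tag{2.13}$$
$$\tau_{k+1}\le\Big(1-\frac{\Delta_k}{20v^k}\Big)V_{k+1}. \tag{2.14}$$

*If $k$ ends a block, the value of $V$ set by the next block is at most $\tau_{k+1}$.*

*Proof.* Assume $v^k\le\tau_k\le V_k$. Each of (2.4) and (2.5) gives $v^{k+1}\le\tau_k$, and the update gives $v^k\le V_{k+1}\le V_k$. After an h-type iteration, (2.6) yields $0.95V_{k+1}\le\tau_{k+1}\le V_{k+1}$, the bound (2.14), and
$$\tau_{k+1}\ge\tfrac12(V_{k+1}+v^{k+1})\ge v^{k+1}.$$
This completes the induction. The left side of (2.13) is zero if $k$ starts a block. Otherwise $V_{k+1}=V_k$, and (2.13) is the last display for $k-1$. Finally, the next block starts at some $p$ with $V_{p+1}=v^p\le\tau_p=\tau_{k+1}$. □

The next lemma shows that a short step is always caused by the funnel.

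**Lemma 2.5** *Under Assumption 2.2, there are constants $\bar\alpha\in(0,\beta]$ and $j_0\in\{1,2,\dots\}$ with the following properties.*

*(i) If $\alpha_k\le\beta$, then $v^k\le C\alpha_k\delta_k^2$.*

*(ii) If $\alpha_k\le\bar\alpha$, then $f^{k+1}<f^k$, the step-size $\alpha_k\beta^{-j_0}\le1$ violates (2.4), and $\tau_k-v^k\le C\alpha_k^2\delta_k^2$.*

*(iii) For all $k$, $\alpha_k\delta_k^2\ge c\min\{\delta_k^2,\tau_k\}$.*

*Proof.* If $\alpha_k\le\beta$, then $\alpha_k/\beta$ is rejected, and (2.11) gives $v^k\le\alpha_k\delta_k^2/(\beta c_0)$. This is (i).

Choose $j_0$ with $\beta^{j_0-1}\le c_0^2$, and let $\alpha_k\le\bar\alpha\le c_0\beta^{j_0}$. By (2.12), $\alpha_k\beta^{-j_0}$ satisfies (2.3). Being rejected, it violates (2.4), and (2.10) then bounds $\tau_k-v^k$. By (2.8), (2.9) and (i), $f^{k+1}-f^k\le\alpha_k(-c+C\alpha_k)\delta_k^2$, which is negative if $\bar\alpha$ is small. This proves (ii).

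Part (iii) is clear if $\alpha_k>\bar\alpha$. Otherwise (i) and (ii) give $\tau_k\le C\alpha_k\delta_k^2$. □

## 3. Global convergence

Let $\mathcal D$ be the set of iterations at which $\alpha_k$ satisfies (2.5). Then

$$\Delta_k\ge\max\{\sigma\eta\alpha_kv^k,\ \xi_2\alpha_k^2\delta_k^2\}\qquad(k\in\mathcal D). \tag{3.1}$$

**Lemma 3.1** *Under Assumption 2.2, there is a constant $\Lambda$ such that $f^{k+1}-f^k\le\Lambda\Delta_k$ for $k\in\mathcal D$. Moreover,*
$$\sum_k(v^k+\alpha_k\delta_k^2)\le C\Big(1+\sum_{k\in\mathcal D}\Delta_k\Big).$$

*Proof.* For $k\in\mathcal D$ put $P_k=f^k-f^{k+1}+\Lambda\Delta_k$. If $\Lambda$ is large, (2.8), (2.9) and (3.1) give $P_k\ge c\alpha_k(\delta_k^2+v^k)$. Either $\alpha_k>\beta$ or Lemma 2.5(i) applies, so $P_k\ge c(\alpha_k\delta_k^2+v^k)$. For $k\notin\mathcal D$ put $P_k=f^k-f^{k+1}$ and use (2.3) and (2.8). In both cases
$$P_k\ge cv^{k+1},\qquad P_k\ge c\alpha_k\delta_k^2-Cv^k.$$
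Since $\sum_kP_k\le2M+\Lambda\sum_{\mathcal D}\Delta_k$, the first inequality bounds $\sum v^k$. The second then bounds $\sum\alpha_k\delta_k^2$. □

**Lemma 3.2** *Under Assumption 2.2, Algorithm 2.1 satisfies $\sum_{k\in\mathcal D}\Delta_k\le C$.*

*Proof.* Consider a block that ends at iteration $l$ and is followed by another block. Let $V$ and $V'$ be the values set by the two blocks. The first block contributes $V-v^{l+1}$ to the sum, and Lemma 2.4 gives
$$V-V'\ge\frac{\Delta_l}{20v^l}V\ge\frac{\Delta_l}{20}.$$
If $\alpha_l>\bar\alpha$, then $\Delta_l/v^l\ge\sigma\eta\bar\alpha$, so $V\le C(V-V')$. If $\alpha_l\le\bar\alpha$, then (2.13), Lemma 2.5(ii) and (3.1) give
$$V-v^{l+1}\le2(\tau_l-v^l)+\Delta_l\le C\Delta_l\le C(V-V').$$
These bounds telescope. A last block, finite or infinite, contributes at most $M$. □

We say that a run *stalls* if $\inf_k\delta_k>0$.

**Theorem 3.3** *Under Assumption 2.2, $\sum_k(v^k+\alpha_k\delta_k^2)\le C$, and one of the following holds.*

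*(a) $\liminf\delta_k=0$, and every regular accumulation point is a KKT point.*

*(b) The run stalls. Then $\sum\alpha_k<\infty$, $\tau_k\to0$, and $x^k$ converges to a feasible point $\bar x$. If $\bar x$ is regular, it is not a KKT point.*

*Proof.* The bound follows from Lemmas 3.1 and 3.2. In a stalled run it gives $\sum\alpha_k<\infty$, $\sum\alpha_k\delta_k<\infty$ and $v^k\to0$. Lemma 2.5(iii) and (2.8) give the rest of (b).

Now let $\bar x$ be a regular accumulation point that is not a KKT point. It is feasible, so $\chi(\bar x)>0$. By (2.8), $\delta_k$ is bounded away from zero while $x^k$ lies in some ball about $\bar x$. The steps starting in that ball therefore have finite total length. Since $\bar x$ is an accumulation point, the iterates eventually remain in the ball, and the run stalls. □

It remains to decide when (b) can occur. In the rest of this section, constants may also depend on the run.

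**Lemma 3.4** *If Assumption 2.2 holds and the run stalls, then $v^k/\alpha_k\to0$ along an infinite sequence of h-type iterations.*

*Proof.* Otherwise $\alpha_k\le Cv^k\le C\tau_k$ at all late h-type iterations. At these iterations, Lemma 2.4, (2.10) and Lemma 2.5(ii) give
$$\tau_{k+1}\ge v^{k+1}\ge\tau_k-2\alpha_k\tau_k-C\alpha_k^2\ge(1-C\alpha_k)\tau_k.$$
At f-type iterations $\tau_{k+1}=\tau_k$. Since $\sum\alpha_k<\infty$, we get $\inf\tau_k>0$, contrary to Theorem 3.3. □

Define

$$\kappa(x)=\max\{\tfrac12\|\nabla^2h(x)[u,u]\|:\ A(x)^Tu=0,\ \|u\|\le1\},\qquad \vartheta(\beta)=\min\{1,\ \beta^{-2}-1\}.$$

**Theorem 3.5** *If Assumption 2.2 holds and the run stalls with limit $\bar x$, then $\xi_2\le\vartheta(\beta)\,\kappa(\bar x)$.*

*Proof.* We work along the sequence of Lemma 3.4. Put $w^k=h^k/v^k$ and $t_k=\alpha_k^2\delta_k^2/v^k$. By (3.1), $0<t_k\le1/\xi_2$. Passing to a subsequence, let $w^k\to w$, $t_k\to t$ and $d^k/\delta_k\to u$.

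Since $\|A_k^Td^k\|\le2v^k=o(\alpha_k)$, we have $A(\bar x)^Tu=0$. For the same reason, with $q=\frac12\nabla^2h(\bar x)[u,u]$,
$$h(x^k+\alpha d^k)=h^k+\alpha^2\delta_k^2\,(q+o(1))\qquad\text{for }\alpha\in\{\alpha_k,\alpha_k/\beta\}.$$
The step-size $\alpha_k$ satisfies (2.5). For large $k$, $\alpha_k/\beta$ satisfies (2.3) by (2.12), so it violates (2.4). Using $\tau_k\ge v^k$, we obtain

$$\|w^k+t_k(q+o(1))\|\le1-\xi_2t_k,\qquad \|w^k+\beta^{-2}t_k(q+o(1))\|>1. \tag{3.2}$$

Let $\rho=\|q\|\le\kappa(\bar x)$ and $p=-w^Tq\le\rho$. The first inequality and the triangle inequality give $\rho\ge\xi_2$. Squaring both inequalities, subtracting $1$, dividing by $t_k$ and taking limits, we find
$$2(p-\xi_2)\ge t(\rho^2-\xi_2^2),\qquad t\rho^2\ge2\beta^2p.$$
In particular $p\ge\xi_2$. If $\rho>\xi_2$, then
$$p(1-\xi_2/\rho)\ge p-\xi_2\ge\beta^2p\,(1-\xi_2^2/\rho^2),$$
so $\beta^2(1+\xi_2/\rho)\le1$. If $\rho=\xi_2$, then $p=\xi_2$ and $2\beta^2\le t\xi_2\le1$, which is the same conclusion. Together with $\xi_2\le\rho$, it gives $\xi_2\le\vartheta(\beta)\rho$. □

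**Corollary 3.6** *Suppose the iterates are bounded, and (2.2) and Assumption 2.2(B) hold. Then the stopping test is met after finitely many iterations, for every $\epsilon>0$ and $\xi_1>0$, in each of the following cases:*

*(i) $\alpha_k$ is found by backtracking, and $\xi_2>\vartheta(\beta)\kappa(x)$ at all feasible points $x$;*

*(ii) $\alpha_k$ is the largest acceptable number in $(0,1]$, and $\xi_2>0$ is arbitrary.*

*Proof.* A run that never stops satisfies Assumption 2.2, and it stalls by Lemma 2.3. In case (i) this contradicts Theorem 3.5. In case (ii), (2.7) holds for every $\beta$, and letting $\beta\to1$ in Theorem 3.5 gives $\xi_2\le0$. □

For the published parameters, case (i) requires $\kappa(x)<10^{-4}$. For larger curvature, stalling can still be excluded when the matrices settle down.

**Theorem 3.7** *Let Assumption 2.2 hold, let $\beta\ge1/2$, and suppose $B_k$ converges. Then the run cannot stall at a regular point.*

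*Proof.* Suppose it stalls at a regular point $\bar x$. Since $d_p^k\to0$, the solutions of (2.1) converge to some $\bar d\ne0$. The proof of Theorem 3.5 shows that $q=\frac12\nabla^2h(\bar x)[\bar d,\bar d]\ne0$. Put $w=q/\|q\|$ and $s_k=\|q\|\sum_{j\ge k}\alpha_j^2$. We have
$$h^{j+1}-h^j=\alpha_j^2(q+o(1))+O(\alpha_jv^j).$$
Sum over $j\ge k$, using $h^j\to0$ and $\sum\alpha_j<\infty$. This gives first $\sup_{j\ge k}v^j=O(s_k)$, and then $h^k=-s_k(w+o(1))$.

Let $\alpha=O(\alpha_k)$ violate (2.4). The vector $z=h^k+\alpha A_k^Td^k$ equals $-s_k(w+o(1))$, and
$$\|z+\alpha^2(q+o(1))\|>\tau_k\ge v^k\ge\|z\|.$$
Squaring gives $\alpha^2\|q\|\ge(2-o(1))s_k$. By Lemma 2.5(ii) we may take $\alpha=\alpha_k\beta^{-j_0}$, and so $v^k=O(\alpha_k^2)$. Now (2.12) shows that $\alpha_k/\beta$ satisfies (2.3), so we may also take $\alpha=\alpha_k/\beta$. Because $\alpha_k^2\|q\|=s_k-s_{k+1}$, the last display becomes
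$$\beta^{-2}(s_k-s_{k+1})-s_k\ge\tau_k-o(s_k).$$
Since $\beta^2\ge1/4$, it follows that

$$s_{k+1}\le\tfrac34s_k-\tfrac14\tau_k+o(s_k). \tag{3.3}$$

By Lemma 3.4 there are arbitrarily late h-type iterations $k$. For these, $V_{k+2}=V_{k+1}\ge v^k$. Hence $\tau_k\ge v^k$ and $\tau_{k+1},\tau_{k+2}\ge0.95v^k$, where $v^k=(1+o(1))s_k$. Three applications of (3.3) give $s_{k+1}\le0.51s_k$, $s_{k+2}\le0.15s_k$ and $s_{k+3}<0$, which is impossible. □

## 4. Failure and slow convergence

In this section $m=1$, $\|A(x)\|\ge1$, and $d_p^k=-A_kh^k/\|A_k\|^2$. Thus (2.2) holds wherever $A$ is bounded, $A_k^Td^k=-h^k$ and $\phi_k=-v^k$. We always take $B_0=\Gamma I$ with $\Gamma$ large, so that the first iteration sets a narrow funnel. Constants do not depend on $\Gamma$, and $o(1)$ refers to $\Gamma\to\infty$, uniformly in $k$.

**4.1. A quadratic counterexample.** Consider

$$f(x)=\tfrac12x_1^2+\tfrac12x_2^2+x_3^2+\tfrac38x_1x_3+\tfrac34x_2x_3-2x_1-x_2-2x_3,\qquad h(x)=x_3+\tfrac12(x_1^2-x_2^2). \tag{4.1}$$

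Near the origin the multipliers follow a stable cycle of period two. It makes the curvature of $h$ along $d^k$ alternate in sign, so the iterates move back and forth across the funnel and keep resetting it.

**Theorem 4.1** *Let $\beta=0.6$, $\sigma=0.01$, $\xi_2=10^{-4}$, and let $\xi_1>0$ be arbitrary. Apply Algorithm 2.1 to (4.1) with $B_0=\Gamma I$ and $B_k=\nabla_{xx}^2L(x^k,\lambda^{k-1})$ for $k\ge1$. For every sufficiently large $\Gamma$ there is a nonempty open set of starting points from which the matrices $B_k$ are bounded and uniformly positive definite, and $x^k$ converges R-linearly to a feasible point $\bar x$ with $\chi(\bar x)\ge2$.*

*Proof.* **Step 1: the multipliers.** We have
$$\nabla_{xx}^2L(x,\mu)=\begin{bmatrix}1+\mu&0&3/8\\0&1-\mu&3/4\\3/8&3/4&2\end{bmatrix},$$
which is positive definite for $\mu=0$ and $\mu=1/2$. At $x=0$, the subproblem with this matrix has the solution and multiplier
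$$d=\Big(\frac2{1+\mu},\frac1{1-\mu},0\Big)^T,\qquad \Psi(\mu)=2-\frac{3}{2(1-\mu^2)}.$$
Writing $q=\frac12(d_1^2-d_2^2)$, we obtain the following values.

| $\mu$ | $\Psi(\mu)$ | $\Psi'(\mu)$ | $q$ | $d^Td$ | $g^Td$ |
|---|---|---|---|---|---|
| $0$ | $1/2$ | $0$ | $3/2$ | $5$ | $-5$ |
| $1/2$ | $0$ | $-8/3$ | $-10/9$ | $52/9$ | $-14/3$ |

For small $\nu>0$, $\Psi$ maps each of the intervals $I_0=[-\nu,\nu]$ and $I_1=[\frac12-\frac\nu4,\frac12+\frac\nu4]$ into the interior of the other. By continuity, the same holds for the subproblems at all $x$ in a ball $U$ about the origin. We take $\nu$ and $U$ so small that the matrices are uniformly positive definite, $\chi\ge2$ on the closure of $U$, and $q$, $d^Td$, $g^Td$ are within $0.5\%$ of the tabulated values.

**Step 2: the first iteration.** At $x^0=(0,0,-2/\Gamma)^T$ we find $v^0=2/\Gamma$, $d^0=O(1/\Gamma)$, $\lambda^0=4/\Gamma$ and $v(x^0+d^0)=O(\Gamma^{-2})$. For large $\Gamma$, (2.5) holds strictly at $\alpha=1$. Therefore, for all starting points in a neighborhood of this one, iteration $0$ is h-type and
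$$\lambda^0\in I_0,\qquad x^1=O(1/\Gamma),\qquad V_1\le3/\Gamma,\qquad v^1\le\tau_1/3.$$

Steps 3 and 4 apply for $k\ge1$ as long as the iterates stay in $U$. There the numbers $q_k$ alternate in sign, and $h(x^k+\alpha d^k)=(1-\alpha)h^k+\alpha^2q_k$ exactly. With $y_k=(-1)^{k+1}h^k$ and $J_k=\alpha_k^2|q_k|$, this reads

$$y_{k+1}=-[(1-\alpha_k)y_k+J_k]. \tag{4.2}$$

The table also gives $3J_k\le\alpha_k^2\delta_k^2\le6J_k$.

**Step 3: the size of the steps.** We claim that

$$y_k\le\tau_k/3,\qquad \tau_k/5\le J_k\le2\tau_k. \tag{4.3}$$

The upper bound on $J_k$ follows from (4.2) and Lemma 2.4. In particular $\alpha_k=o(1)$.

Suppose $y_k\le\tau_k/3$, as is true for $k=1$. Let $\alpha$ be the largest power of $\beta$ with $\alpha^2|q_k|\le0.99(\tau_k-y_k)$. Then $\alpha^2|q_k|\ge0.35(\tau_k-y_k)$, so $\alpha$ is of exact order $\sqrt{\tau_k}$. For large $\Gamma$,
$$-\tau_k\le(1-\alpha)y_k+\alpha^2|q_k|\le\tau_k-0.01(\tau_k-y_k)+\alpha\tau_k\le\tau_k,$$
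which is (2.4). The objective decreases by at least $4\alpha$, so (2.3) holds too. Hence $\alpha_k\ge\alpha$, and $J_k\ge0.35(\tau_k-y_k)\ge\tau_k/5$.

If $y_k\ge0$, then $y_{k+1}<0$. If $y_k<0$, then $J_k\ge0.7v^k$, and (4.2) gives $y_{k+1}\le0.3v^k\le0.3V_{k+1}\le\tau_{k+1}/3$. This proves (4.3) by induction.

**Step 4: the types alternate.** At an h-type iteration,
$$\Delta_k\ge3\xi_2J_k\ge\xi_2V_{k+1}/2\ge\xi_2v^k/2.$$
Thus the blocks have bounded length. By Lemma 2.4, the values of $V$ set by successive blocks decrease at least by the factor $1-\xi_2/40$.

Now consider consecutive f-type iterations, during which $\tau_k=\tau$ is constant. Since (2.5) fails,

$$v^{k+1}>v^k-\max\{\sigma\alpha_k\tau,\,12\xi_2\tau\}\ge v^k-\tau/200. \tag{4.4}$$

It follows that $y_{k+1}<0$, for otherwise (4.2) would give $v^{k+1}\le v^k-J_k\le v^k-\tau/5$. So if iterations $k-1$ and $k$ are f-type, then $J_k=v^{k+1}+(1-\alpha_k)v^k$. If iteration $k+1$ is f-type as well, then by (4.4)
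$$J_{k+1}-J_k\ge v^{k+2}-v^k-\alpha_{k+1}\tau\ge-\tau/50\ge-J_k/10.$$

On the other hand, $J_{k+1}/J_k$ is an integer power of $0.36$ times $|q_{k+1}/q_k|$, and the latter lies in $[0.73,0.75]\cup[1.33,1.37]$. Hence $J_{k+1}/J_k\notin(0.75,1.3)$, and we conclude that $J_{k+1}\ge1.3J_k$. In view of (4.3), the number of consecutive f-type iterations is bounded.

**Step 5: conclusion.** Step 4 gives $\tau_k\le C\theta^k/\Gamma$ for some $\theta<1$ independent of $\Gamma$. By (4.3), $\|x^{k+1}-x^k\|\le C\theta^{k/2}\Gamma^{-1/2}$. For large $\Gamma$ the iterates therefore never leave $U$. They converge R-linearly, and $v^k\le\tau_k\to0$. □

Three remarks relate the example to [12].

(1) Theorem 3.8 of [12] assumes a bounded level set of $v$. This is arranged, without affecting the run, by adding to $h$ a smooth function that vanishes for $\|x\|\le10$ and equals $\|x\|^4$ far away. That theorem also requires $\xi_1$ to be small, which we allow, and $\xi_2\le\sigma M/(1-\sigma)$ for a derivative bound $M$, which holds because $M\ge1$ here. All its hypotheses on the problem, the matrices and the parameters are then met.

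(2) The second-order correction in Algorithm 4.1 of [12], computed with the exact normal step, does not help. At $x=0$ the corrected trial points are $(\frac{41}{16},\frac{17}8,-\frac32)$ for $\mu=0$ and $(\frac{19}{18},\frac13,\frac{10}9)$ for $\mu=\frac12$. Both have $v>0.4$, so for small $U$ and $\nu$ the funnel rejects every corrected step.

(3) If $f$ is only required to be smooth, $B_0$ can be an exact Hessian too. Change $f$ near $x^0$ so that $g^0$ is preserved and $\nabla^2_{xx}L(x^0,0)=\Gamma I$. Since $\tau_k\le(1-\xi_2/40)v^0$ for $k\ge1$, a small enough neighborhood of $x^0$ lies outside all later funnels, and the run is unchanged.

**4.2. Sharpness of the threshold.** For $\kappa>0$, consider

$$f(x)=-2x_1-x_2,\qquad h(x)=x_3+\kappa(x_1^2-x_2^2). \tag{4.5}$$

Here $\kappa(x)\le\kappa$ for all $x$.

**Theorem 4.2** *Let $\sigma$, $\beta$ and $\xi_1$ be arbitrary, and let $0<\xi_2<\vartheta(\beta)\kappa$. There are a starting point and bounded, uniformly positive definite matrices $B_k$ for which Algorithm 2.1, applied to (4.5), satisfies Assumption 2.2 and stalls.*

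*Proof.* Put $\zeta=\xi_2/\kappa$. The hypothesis allows us to choose $\omega$ with
$$\max\{1,2\beta^2\}<\omega<2/(1+\zeta).$$
Let $r=\omega/2<1$, and define $\mu>0$ by $1-2\mu=2r/(1+r)$. Choose $\nu\in(0,\mu)$ so small that
$$\nu<\mu(\beta^{-2}-1),\qquad(\omega\beta^{-2}-1)(1-2\nu)>1.$$
Start at $x^0=(0,0,1/\Gamma)^T$. The first iteration is h-type with $\alpha_0=1$ and $v^1/v^0=3\kappa/\Gamma\le r$. We construct the run as long as $\|x^k\|\le\Gamma^{-1/4}$.

Let $d$ be $(t,0,d_3)^T$ or $(0,t,d_3)^T$, where $t\in(\beta,1]$ and $d_3=o(1)$ is determined by $A_k^Td=-h^k$. Then $g^Td\le-\beta$, and
$$B_k=I-\frac{dd^T}{d^Td}-\frac{gg^T}{g^Td}$$
is bounded and uniformly positive definite. Since $B_kd=-g$, this matrix yields $d^k=d$.

Every small $J>0$ can be written as $\kappa a^2t^2$ with $a$ a power of $\beta$ and $t\in(\beta,1]$. We can therefore prescribe both $J$ and the sign in

$$h(x^k+\alpha d^k)=(1-\alpha)h^k\pm(\alpha/a)^2J, \tag{4.6}$$

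and then $\xi_2a^2\delta_k^2=(\zeta+o(1))J$.

Suppose iteration $k-1$ started a block and $v^k/v^{k-1}\le r$. With $\tau=\tau_k$, (2.6) gives $v^k\le(1-2\mu)\tau$. We prescribe two steps.

*An outward step.* Take the sign of $h^k$ and $J=(1-\nu)\tau-v^k\ge\mu\tau$. Then $a$ has exact order $\sqrt\tau$. At $\alpha=a$ the violation is $(1-\nu-o(1))\tau$, so (2.3) and (2.4) hold and (2.5) fails. For $\alpha\ge a/\beta$ we have $\alpha v^k\le(\alpha/a)^2o(J)$, so the violation is at least
$$v^k+(1-o(1))\beta^{-2}J\ge\big(1-\nu+\mu(\beta^{-2}-1)-o(1)\big)\tau>\tau.$$
Hence $\alpha_k=a$, the iteration is f-type, and $v^{k+1}\ge(1-2\nu)\tau$.

*An inward step.* Take the sign opposite to that of $h^{k+1}$ and $J=\omega v^{k+1}$, with the corresponding new $a$. For $\alpha\ge a/\beta$ the violation is at least $(\omega\beta^{-2}-1)v^{k+1}>\tau$. At $\alpha=a$ it is $(\omega-1+o(1))v^{k+1}$, and (2.5) holds because $2-\omega>\zeta\omega$. Thus this iteration starts a block, and $v^{k+2}/v^{k+1}\le r$.

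The pair of steps can now be repeated. Each pair multiplies $\tau$ by at most $\max\{(1+r)/2,0.95\}<1$ and has length $O(\sqrt\tau)$. The total length is $O(\Gamma^{-1/2})$, so the construction continues forever. Finally, $\delta_k\ge\beta$ for $k\ge1$. □

**4.3. Exponentially slow convergence.** For $\epsilon\in(0,1]$, consider

$$f(x)=-\epsilon x_1,\qquad h(x)=x_2-\epsilon^2\cos(x_1/\epsilon). \tag{4.7}$$

**Theorem 4.3** *There are constants $\Gamma$ and $C$, independent of $\epsilon$, with the following property. Apply Algorithm 2.1 to (4.7) with the published parameters, $x^0=(0,\epsilon^2(1+1/\Gamma))^T$, $B_0=\Gamma I$, and $B_k=I$ for $k\ge1$. Then, for all $k$,*
$$\chi_k\ge\epsilon/\sqrt2\qquad\text{and}\qquad f^0-f^k\le C\epsilon^2\log(k+2).$$

*Proof.* Put $X=x_1/\epsilon$ and $H=h/\epsilon^2$, and measure $v$, $V$ and $\tau$ in units of $\epsilon^2$. All estimates below are uniform in $\epsilon$. The first claim follows from $\chi^2=\epsilon^2/(1+\epsilon^2\sin^2X)$. For large $\Gamma$ the first iteration is h-type, with $V_1=1/\Gamma$.

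For $k\ge1$, the subproblem gives $\delta_k^2\le2\epsilon^2$ and $d_1^k=\epsilon D_k$, where
$$D_k=\frac{1-\epsilon^2H_k\sin X_k}{1+\epsilon^2\sin^2X_k}\in[0.49,1.01].$$
The value of $H$ at $x^k+\alpha d^k$ is

$$H(\alpha)=(1-\alpha)H_k+\alpha^2q_k(\alpha),\qquad q_k(\alpha)=D_k^2\int_0^1(1-u)\cos(X_k+u\alpha D_k)\,du. \tag{4.8}$$

Condition (2.3) reduces to $\alpha D_k\ge\xi_1|H(\alpha)|$.

If $|X_k-2\pi j|\le1.1$ for an integer $j$, the integral is at least $\frac12\cos1.1-1.01/6>0.05$. Then (4.8) and Lemma 2.4 force $\alpha_k=O(\sqrt{V_k})$. No step advances $X$ by more than $1.01$, so for $j\ge1$ the interval $[2\pi j,2\pi j+\pi/3]$ is entered and crossed by such small steps. For $\alpha=O(\sqrt{V_k})$,
$$q_k(\alpha)=q(X_k)+o(1),\qquad q(X)=\frac{\cos X}{2(1+\epsilon^2\sin^2X)^2}.$$

We show that each crossing multiplies $V$ by at most a fixed $\theta<1$. Let $W$ be the value of $V$ on entry. We may assume $V\ge0.99W$ throughout the crossing, so that $0.94W\le\tau_k\le W$.

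Let $a$ be the power of $\beta$ in $(1.68W,2.8W]$. Then $[0.7W/a,0.8W/a]\subset[\frac14,\frac12]$. On the interval being crossed, $q$ decreases from $\frac12$ to at most $\frac14$ and has a bounded derivative. Hence there is a subinterval $I$, of length at least $c$, on which $0.7W\le aq(X)\le0.8W$. For $X_k\in I$ and $\alpha=O(\sqrt W)$ we get

$$0.69W\le a\,q_k(\alpha)\le0.81W. \tag{4.9}$$

Consider the iterates in $I$. The number $H(a)$ is a convex combination of $H_k$ and $aq_k(a)$, so $a$ satisfies (2.4). Every $\alpha\ge a$ satisfying (2.4) also satisfies (2.3). Therefore $\alpha_k\ge a$, and $\alpha_k/\beta$ violates (2.4). As $q_k>0$, this means $H(\alpha_k/\beta)>\tau_k$, whence

$$G_k:=\tau_k-H_k\le C\alpha_k^2. \tag{4.10}$$

Call a step *short* if $\alpha_k=a$, and *long* otherwise. For a long step, $H_k\le W\le0.6W\alpha_k/a$, so (4.8)–(4.10) give

$$H_{k+1}-H_k\ge0.09W\alpha_k^2/a\ge0.03\alpha_k^2\ge cG_k. \tag{4.11}$$

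A short step has $G_k=O(W^2)$ and changes $H$ by $O(W^2)$, so it begins and ends with $H>0.9W$. While $H_k\le0.9W$, the steps are long and raise $H$ by at least $cW$. Thus, after a bounded number of steps, $H_k>0.9W$ for the rest of $I$.

From then on, long steps increase $v$ and are f-type. Short steps have $\Delta_k\ge0.09aW$ by (4.9). This exceeds both $\sigma av^k$ and $2\xi_2a^2$, so they are h-type.

Each long step needs $G_k\ge0.03a^2$ and reduces $G_k$ by a fixed factor, by (4.11). A short step therefore occurs within $O(\log(1/W))$ steps, which together advance $X$ by $o(1)$. At a short step, (2.13) and (4.10) give
$$G_{k+1}\le V_{k+1}-v^{k+1}\le2G_k+\Delta_k=O(W^2).$$
Here $V_{k+1}-v^{k+1}$ is the total decrease of $v$ in the current block. Hence the number of consecutive short steps is bounded. By (4.11), the long steps that follow satisfy $\sum\alpha_i^2=O(W^2)$, with each $\alpha_i\ge W$. They are therefore bounded in number and of size $O(W)$.

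It follows that at least $c/W$ blocks occur within $I$. By Lemma 2.4, passing from one block to the next multiplies $V$ by at most $1-cW$. Altogether $V$ is multiplied by at most $e^{-c}$, as required.

Thus $V\le\theta^{j-1}/\Gamma$ during the $j$th crossing, which takes at least $c\theta^{-j/2}$ iterations. Hence $X_k\le C\log(k+2)$. Since $f^0-f^k=\epsilon^2X_k$, the proof is complete. □

To obtain an objective that is bounded below, replace $f$ by $F(\epsilon x_1)$. Here $F$ is a fixed smooth function, bounded together with its first two derivatives, with $F(t)=-t$ on $[-1,3]$. Assumption 2.2 then holds with constants independent of $\epsilon$, and the run is unchanged until $f$ has decreased by $1$. By Theorem 3.7 the run does not stall. By Theorem 4.3 it needs at least $\exp(c\epsilon^{-2})-2$ iterations to meet the stopping test with tolerance $\epsilon/2$.

## 5. A modified update

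In all three examples, the funnel is closed by steps that also decrease the objective. This suggests the following change to Algorithm 2.1:

$$\text{call iteration }k\text{ h-type if }f^{k+1}>f^k,\text{ and f-type otherwise.} \tag{5.1}$$

The acceptance tests and the update formulas stay the same, and no parameter or evaluation is added.

**Theorem 5.1** *Let Assumption 2.2 hold, and let $\sigma\in(0,1/2)$, $\beta\in(0,1)$ and $\xi_1,\xi_2>0$ be arbitrary. With the rule (5.1), every regular accumulation point is a KKT point, and for all $N\ge1$,*
$$\min_{0\le k<N}\ \max\{\|\nabla_xL(x^k,\lambda^k)\|,\ v^k\}\le C/\sqrt N.$$

*Proof.* An iteration that increases $f$ violates (2.3), so it belongs to $\mathcal D$. With this observation, the proofs of Lemmas 2.3–2.5 and 3.1 apply unchanged.

By Lemma 2.5(ii), every h-type iteration now has $\alpha_k>\bar\alpha$. From (3.1), it satisfies

$$\Delta_k\ge\sigma\eta\bar\alpha\,v^k,\qquad v^k\ge\xi_2\bar\alpha^2\delta_k^2. \tag{5.2}$$

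By the first inequality and Lemma 2.4, the values of $V$ set by successive blocks decrease geometrically. The sum of $\Delta_k$ over a block is at most its value of $V$, so the sum over all h-type iterations is at most $C$. By the first assertion of Lemma 3.1, the total increase of $f$ is at most $C$. Since $|f|\le M$, the same is true of its total decrease.

Now (2.3) gives $\sum_{k\notin\mathcal D}v^{k+1}\le C$. Telescoping the differences of $v^k$, we obtain
$$\sum_{k\in\mathcal D}\Delta_k\le v^0+\sum_{k\notin\mathcal D}v^{k+1}\le C.$$
Lemma 3.1 then yields $\sum_k(v^k+\alpha_k\delta_k^2)\le C$.

For each $k$, either $\tau_k=\infty$, or $\tau_k\ge0.95v^p$ for some h-type iteration $p<k$. The second inequality in (5.2) and Lemma 2.5(iii) give $\alpha_k\delta_k^2\ge c\min_{j\le k}\delta_j^2$. Summing over $k<N$, we find
$$N\min_{k<N}\delta_k^2\le C,$$
and the stated bound follows from Lemma 2.3. In particular the run does not stall. The last paragraph of the proof of Theorem 3.3 gives the assertion on accumulation points. □

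On the problems of Section 4.3, the rule (5.1) therefore reduces the number of iterations from at least $\exp(c\epsilon^{-2})-2$ to $O(\epsilon^{-2})$.
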